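# The Limits of Learning a Symmetric Kernel for Nonparametric Sequential Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel strategies for predicting stationary processes can learn their kernel with a neural network and compete with the best of the resulting experts. We ask how good such an expert can be. We consider squared loss and Markov processes in $[-1,1]^m$ whose transition density is bounded above and below and whose conditional mean has a bounded density. On every such process, symmetric $0/1$ kernels fixed in advance, even with full knowledge of the law, incur a cumulative excess loss of order at least $T^{1/5}$ if $m=1$ and $T^{m/(2m+2)}$ if $m\ge2$. The same holds for weighted kernels under a regularity condition. On an explicit chain, ReLU networks of polylogarithmic size with $O(\log T)$ outputs attain these rates. For $m\ge3$ they beat the classical rate $T^{m/(m+4)}$, and window kernels on $o(\log T)$ features cannot match them.

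## 1 Introduction

In nonparametric sequential prediction, a learner forecasts the next observation by finding past contexts that resemble the present one. Suitably aggregated, such forecasts approach the optimal average loss $\mathcal V^*$ of Algoet (1994). Resemblance is measured by a kernel. Györfi *et al.* (2006) used a Euclidean window, and Li *et al.* (2011) thresholded a correlation. Uziel (2020) proposed ONLK, which learns kernels with a deep network, has regret $O(\sqrt T)$ against the best of them, and aims at $\mathcal V^*$ in the long run. That analysis leaves open how quickly a well-chosen kernel can itself approach $\mathcal V^*$.

For a fixed nonnegative kernel and smooth data, the usual bias expansion gives squared error $n^{-4/(m+4)}$ in dimension $m$ (Rosenblatt, 1956; Wand and Jones, 1995). Learning a Mahalanobis metric exploits directions in which the target varies slowly (Weinberger and Tesauro, 2007; Kuzborskij and Cesa-Bianchi, 2017). Closest to our question, Noh *et al.* (2017) reduce the bias with a metric that depends on the query, and Choi *et al.* (2000) do so by adjusting the data. In the other direction, Green *et al.* (2021) bound the risk of kernel smoothing from below for a fixed metric in a particular model.

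A network can fold and tear the context space differently at every round, so a bias expansion cannot determine its limits. We are not aware of an earlier lower bound that covers all feature maps. In this paper we obtain one from the symmetry of the learned similarity, and we show by an example that it is sharp.

When $m\ge3$, the optimal kernel in our example is not local. It gives up on a small set of *hub* contexts and uses them as distant neighbours that cancel the bias of the others. Table 1 summarizes the exponents.

**Table 1:** Exponents of $T$ in the excess squared loss, for the processes of Definition 1. The first two rows are lower bounds up to $o(1)$. The last row is a lower bound that our example attains up to a constant factor.

| Kernels | $m=1$ | $m\ge2$ | $m=3$ | $m\to\infty$ |
|---|---|---|---|---|
| Mahalanobis windows | $1/5$ | $\frac{m}{m+4}$ | $3/7$ | $1$ |
| Windows on $o(\log T)$ features | $1/5$ | $\frac{2m(m+1)}{3m^2+8m+8}$ | $24/59$ | $2/3$ |
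| All regular kernels | $1/5$ | $\frac{m}{2m+2}$ | $3/8$ | $1/2$ |

Section 2 describes the setting. Section 3 proves the lower bounds, first for kernels fixed in advance and then for narrow kernels learned from the data. Section 4 constructs the matching example, and Section 5 concludes.

## 2 Problem formulation

Let $\mathcal X=\mathcal Y=[-1,1]^m$ and $l(y,x)=|y-x|^2$. Fix a window length $k$, and call $Z_t\triangleq X_{t-k}^{t-1}$ the *context*. The player starts with $Z_1$. At round $t$ the player predicts $y_t$ and then observes $X_t$.

**Definition 1** (Nondegenerate process)**.** *A stationary Markov chain of order at most $k$ is nondegenerate if, for some $B$:*

1. *its transition density with respect to the uniform distribution on $\mathcal X$ lies in $[1/B,B]$;*
2. *$f(Z_t)$ has a Lebesgue density bounded by $B$, where $f(z)\triangleq\mathbb E[X_t\mid Z_t=z]$.*

Here $\mathcal V^*=\mathbb E|X_t-f(Z_t)|^2$. Let $\mu$ be the law of $Z_t$; norms of functions are taken under $\mu$. The constants $c,C>0$ may change from line to line. They depend only on $m,k,B$ and the parameter $\Gamma$ introduced below.

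The first condition gives

$$c\mu\le\mathbb P(Z_{t+k}\in\cdot\mid X_s,\ s<t)\le C\mu.\tag{1}$$

Hence two copies of the chain started from any contexts can be coupled to agree after a time with a geometric tail. In particular, these processes satisfy the mixing and density assumptions of Uziel (2020).

### 2.1 Kernel experts and their excess loss

A kernel is a measurable function $K:\mathcal X^k\times\mathcal X^k\to[0,1]$. Its expert predicts

$$y_t^K\triangleq\frac{\sum_{s=1}^{t-1}K(Z_t,Z_s)X_s}{\sum_{s=1}^{t-1}K(Z_t,Z_s)},$$

or $0$ if the denominator vanishes. For kernels $K_1,K_2,\ldots$, the *excess loss* is

$$\mathcal E_T\triangleq\mathbb E\sum_{t=1}^Tl(y_t^{K_t},X_t)-T\mathcal V^*=\sum_{t=1}^TR_t,\qquad R_t\triangleq\mathbb E|y_t^{K_t}-f(Z_t)|^2.$$

For a measurable feature map $\phi:\mathcal X^k\to\mathbb R^q$, write $\Delta(z,y)=|\phi(z)-\phi(y)|$. We call $1\{\Delta<1\}$ a *window kernel of width $q$*, and a *Mahalanobis window* if $\phi$ is linear. The bandwidth is absorbed into $\phi$.

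**Definition 2** (Regular kernel)**.** *Let $\pi(z)\triangleq\int K(z,y)\,d\mu(y)$ and $\sigma(z)\triangleq\mu\{y:K(z,y)>0\}$. The kernel is $\Gamma$-regular if it is symmetric and $\int_{\pi>0}\sigma/\pi\,d\mu\le\Gamma$.*

Every symmetric $0/1$ kernel is $1$-regular. This includes windows of any width and thresholded correlations.

For weighted kernels we use a standard covering argument (cf. Devroye and Wagner, 1980). For $a\le1$, a unit ball in $\mathbb R^q$ splits into at most $(5/a)^q$ sets in which all distances are below $a$. Thus, for every context $y$ and measurable set $P$,

$$\int_{z\in P,\ \Delta(z,y)<1}\frac{d\mu(z)}{\mu\{z'\in P:\Delta(z,z')<a\}}\le(5/a)^q.\tag{2}$$

By Fubini's theorem, a compactly supported profile of $\Delta$ that is bounded below near zero is therefore regular, uniformly over feature maps of a given width.

The kernel of Uziel (2020) weights the window by $\Delta$ (or $\Delta^2$). Suppose that $\phi$ is affine on each of $J$ convex pieces covering $\mathcal X^k$, and that the image of each piece has diameter at least $1$. For $z$ in a piece $P$, the convex set $V=\{y\in P:\Delta(z,y)<1\}$ contains a point $y_0$ with $\Delta(z,y_0)=1/3$. On $y_0+(V-y_0)/8\subset V$ we have $\Delta(z,\cdot)\ge1/6$. So $\pi(z)\ge c\mu(V)$, and (2) shows that this kernel is $CJ5^q$-regular.

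## 3 The Limits of Learning the Kernel

Fix a large $t$ and put $n=t-k-1$. We call $X_{1-k}^n$, the data preceding the current context, the *sample*.

**Degree and drift.** We call $\pi$ the degree of the kernel, and define its drift by

$$D(z)\triangleq\int K(z,y)(f(y)-f(z))\,d\mu(y).$$

The sums

$$N(z)\triangleq\sum_{s=1}^nK(z,Z_s),\qquad S(z)\triangleq\sum_{s=1}^nK(z,Z_s)(X_s-f(z))$$

have means $n\pi(z)$ and $nD(z)$. Their summands are bounded and have absolute mean at most $C\pi(z)$. By the coupling, their covariances at lag $j$ are at most $Ce^{-cj}\pi(z)$ in absolute value. Hence

$$\mathbb E(N-n\pi)^2+\mathbb E|S-nD|^2\le Cn\pi.\tag{3}$$

**Separating the query from the sample.** Given the sample, let $e(z)$ be the value of $y_t^K-f(z)$ when $Z_t=z$, and put $r\triangleq\|e\|_2$. By (1),

$$c\,\mathbb Er^2\le R_t\le C\,\mathbb Er^2.\tag{4}$$

This remains true if $K$ is a function of the sample. The expert uses only $k$ terms beyond those in $N$ and $S$, so

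$$(N+N')e=S+S',\qquad 0\le N'\le k,\quad|S'|\le C.\tag{5}$$

### 3.1 Kernels fixed in advance

Put

$$\gamma_m\triangleq\frac{m}{\max\{m+4,\ 2m+2\}}.$$

**Theorem 1.** *For every nondegenerate process and every deterministic sequence of $\Gamma$-regular kernels, which may depend on the law of the process,*

$$\mathcal E_T\ge cT^{\gamma_m}\qquad\text{for all }T\ge C.$$

The proof uses two lemmas. For a given kernel, define $F$ and the *effective bandwidth* $h$ by

$$F=h^{m+2}\triangleq\int\pi^{1+2/m}\,d\mu,$$

so that $\|\pi\|_{1+2/m}=h^m$. Also put $\Lambda\triangleq\sup_z\pi(z)$. The first lemma rests on the familiar Dirichlet form identity for reversible Markov chains.

**Lemma 1** (Symmetry forces drift)**.** *Every symmetric kernel satisfies $\|D\|_1\ge cF$.*

*Proof.* By symmetry,

$$-\int\langle D,f\rangle\,d\mu=\frac12\iint K(z,y)|f(y)-f(z)|^2\,d\mu(y)\,d\mu(z).$$

Since $f(Z_t)$ has a bounded density, the set of $y$ with $|f(y)-f(z)|<c\pi(z)^{1/m}$ has measure at most $\pi(z)/2$. As $K\le1$, its complement carries weight at least $\pi(z)/2$. The right side is thus at least $cF$, and the left side is at most $\sqrt m\|D\|_1$. ∎

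**Lemma 2** (Two minorants of the error)**.** *For a $\Gamma$-regular kernel and $n\ge C$, there are functions $\Phi_1,\Phi_2$ of the sample such that*

$$\Phi_1\le r\|\pi\|_2+C/n,\qquad\mathbb E\Phi_1\ge cF-C/n,$$

$$\Phi_2\le r,\qquad\mathbb E\Phi_2\ge c(1+nh^m)^{-1/2}.$$

*For a window kernel of width $q$, changing one observation changes $\Phi_1$ by at most $C\Lambda/n$ and $\Phi_2$ by at most $C5^q/n$.*

*Proof.* We treat in turn the drift, the noise, and empty neighbourhoods.

**First step.** Let $w=1+n\pi$. Since $e$ is bounded, (5) gives a constant $C_0$ such that

$$\psi\triangleq\frac{|S|-C_0(N-2w)_+-C_0}{2w}\le|e|.$$

By (3), $\mathbb E(N-2w)_+\le\mathbb E(N-n\pi)^2/w\le C$. Therefore

$$2w\,\mathbb E\psi\ge\mathbb E|S|-C.\tag{6}$$

Set $\Phi_1=n^{-1}\int w\psi\,d\mu$. Its upper bound follows from the Cauchy–Schwarz inequality. The bound on its mean follows from (6), $\mathbb E|S|\ge n|D|$ and Lemma 1.

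**Second step.** Fix a constant $\Gamma'\ge1$. We claim that

$$\mathbb E|S(z)|\ge c\sqrt{n\pi(z)}\qquad\text{if }\sigma(z)\le\Gamma'\pi(z)\text{ and }n\pi(z)\ge1.\tag{7}$$

Put $\kappa=1/(2\Gamma')$. Then $\mu\{K(z,\cdot)\ge\kappa\}\ge\pi-\kappa\sigma\ge\pi/2$.

Let $\mathcal J$ consist of the multiples of $k+1$ in $[1,n-k]$, and condition on the sample outside $\mathcal J$. Each transition factor involves at most one index of $\mathcal J$. So the $X_j$, $j\in\mathcal J$, are conditionally independent, with densities bounded below. The first coordinate of $S$ is a constant plus $\sum_{j\in\mathcal J}g_j(X_j)$, where $g_j$ collects the terms $s=j,\ldots,j+k$.

Call $j$ *good* if $K(z,Z_j)\ge\kappa$ and $|X_{j+i}-f(z)|\le\kappa/(4k)$ for $1\le i\le k$. The conditioning determines which indices are good. Let $M$ be their number.

For good $j$, we have $g_j(x)-g_j(x')\ge\kappa/2$ whenever $x_1\ge1/2$ and $x'_1\le-1/2$. Thus, for conditionally independent copies $X_j'$, the difference $d_j=g_j(X_j)-g_j(X'_j)$ has conditional absolute mean at least $c$. Symmetrization, Khintchine's inequality and Jensen's inequality give, conditionally,

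$$\mathbb E|S|\ge c\,\mathbb E\Big(\sum_jd_j^2\Big)^{1/2}\ge c\Big(\sum_j(\mathbb E|d_j|)^2\Big)^{1/2}\ge c\sqrt M.$$

The lower bound on the transition density gives $\mathbb EM\ge cn\pi$. Since $M\le N/\kappa$, (3) gives $\mathbb EM^2\le C(n\pi)^2$. By Hölder's inequality, $\mathbb E\sqrt M\ge(\mathbb EM)^{3/2}(\mathbb EM^2)^{-1/2}$, which proves (7).

**Third step.** The first coordinate of $f$ is at most $1-1/B$. Let $G_0$ be the set of contexts $z$ with $|f(z)|\ge c_0$ whose $k$ entries all have first coordinate at least $1-1/(2B)$. For a small constant $c_0\le1/(2B)$, Definition 1 gives $\mu(G_0)\ge c$.

If $N(z)=0$, the prediction is zero or a convex combination of the entries of $z$. Hence $|e|\ge c_01\{N=0\}$ on $G_0$.

By Markov's inequality, we can choose $\Gamma'$ so that $G=G_0\cap\{\sigma\le\Gamma'\pi\}$ has measure at least $c$. By (6) and (7), there is a constant $A$ such that $\mathbb E\psi\ge cw^{-1/2}$ on $G\cap\{w\ge A\}$.

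On the rest of $G$ we have $\sigma\le C/n$. Let $p_s$ be the probability that $K(z,Z_i)=0$ for all $1\le i\le s$, with $p_s=1$ for $s\le0$. By (1),

$$p_{s-1}-p_s\le C\sigma p_{s-k}\le C\sigma(p_{s-1}+k\sigma).$$

So $\mathbb P(N=0)=p_n\ge(1-C\sigma)^n-Cn\sigma^2\ge c$ for large $n$. Define

$$\Phi_2=\int_{G\cap\{w\ge A\}}\psi\,d\mu+c_0\int_{G\cap\{w<A\}}1\{N=0\}\,d\mu.$$

Then $\Phi_2\le\|e\|_1\le r$. By Jensen's inequality,

$$\mathbb E\Phi_2\ge c\int_Gw^{-1/2}\,d\mu\ge c\|w\|_1^{-1/2}\ge c(1+nh^m)^{-1/2}.$$

**Fourth step.** Let $K$ be a window kernel. Changing one observation affects at most $k+1$ summands. Let $y$ range over their old and new contexts. Each of $N$, $|S|$ and $1\{N=0\}$ changes by at most $C\sum_yK(z,y)$. So the integrand of $\Phi_1$ changes by at most $C\sum_yK(z,y)/n$, and that of $\Phi_2$ by at most $C\sum_yK(z,y)/w(z)$. Integrating, with symmetry for the first and (2) for the second, completes the proof. ∎

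*Proof of Theorem 1.* Put $b=\max\{4,m+2\}$. If $m\le2$, then $\|\pi\|_2\le\|\pi\|_{1+2/m}=h^m$. If $m\ge2$, then $\pi\le1$ gives $\|\pi\|_2^2\le F$. In both cases, for $h>0$,

$$F/\|\pi\|_2\ge h^{b/2}.\tag{8}$$

Let $h_0=n^{-1/(m+b)}$. If $h\le h_0$, the bounds on $\Phi_2$ give $\mathbb Er\ge ch_0^{b/2}$. If $h>h_0$, then $nF\ge nh_0^{m+2}\to\infty$, and the bounds on $\Phi_1$ together with (8) give the same conclusion. By (4), $R_t\ge ch_0^b\ge ct^{\gamma_m-1}$. Summing over $t$ proves the theorem. ∎

### 3.2 Narrow kernels learned from the data

For windows of small width, a lower bound also holds when the kernel is trained on the observations it averages. For $m\ge3$ its exponent is strictly larger than $\gamma_m$.

**Theorem 2.** *Let the process be nondegenerate. Let $\mathcal K_t$ be a deterministic family of at most $\exp(t^{o(1)})$ window kernels of width at most $q_t=o(\log t)$. Let $K_t\in\mathcal K_t$ be selected by any measurable rule from $X_{1-k}^{t-k-1}$. Then $\mathcal E_T\ge T^{\gamma-o(1)}$, where*

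$$\gamma=\frac15\quad(m=1),\qquad\gamma=\frac{2m(m+1)}{3m^2+8m+8}\quad(m\ge2).$$

*If all the kernels are Mahalanobis windows, the bound holds with $\gamma=m/(m+4)$.*

The condition on the size of the family allows all networks that can be stored in $t^{o(1)}$ bits.

*Proof.* We first improve (8), and then make Lemma 2 uniform over the family.

**First step.** The neighbourhood of $z$ splits into at most $5^{q_t}=n^{o(1)}$ sets of mutual neighbours. One of them has measure at least $5^{-q_t}\pi(z)$, and each of its points has at least that degree. Thus $F\ge(5^{-q_t}\Lambda)^{2+2/m}$, that is,

$$\Lambda\le n^{o(1)}F^{m/(2m+2)}.\tag{9}$$

For $m\ge2$ we have $\|\pi\|_2^2\le\Lambda^{1-2/m}F$. Consequently, for $h>0$,

$$F/\|\pi\|_2\ge n^{-o(1)}h^{b/2}\tag{10}$$

with $b=(m+2)(m+4)/(2m+2)$. For $m=1$, (8) gives (10) with $b=4$.

A Mahalanobis window has the form $1\{y-z\in V\}$, with $V$ convex and symmetric. For every $z\in[-\frac12,\frac12]^{km}$,

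$$\Lambda\le C\,\mathrm{vol}(V\cap[-2,2]^{km})\le C\,\mathrm{vol}(V\cap[-\tfrac12,\tfrac12]^{km})\le C\pi(z).$$

So $\|\pi\|_2\le C\|\pi\|_1\le Ch^m$, and (10) holds with $b=4$. In every case, $b\ge4$ and $\gamma=m/(m+b)$.

**Second step.** Suppose that changing one observation changes a function $\Phi$ by at most $a$. The coupling bounds the increments of its Doob martingale by $Ca$. Azuma's inequality then gives

$$\mathbb P(\Phi<\mathbb E\Phi-ua\sqrt n)\le e^{-cu^2}$$

(cf. Kontorovich and Ramanan, 2008). By Lemma 2 and a union bound, with probability at least $1/2$ every $K\in\mathcal K_t$ satisfies

$$r\ge c(1+nh^m)^{-1/2}-n^{-1/2+o(1)},$$

$$r\|\pi\|_2\ge cF-C/n-\Lambda n^{-1/2+o(1)}.$$

Let $h_0=n^{-1/(m+b)}$. If $h\le h_0$, the first inequality gives $r\ge ch_0^{b/2}$. Otherwise $F\ge n^{-(m+2)/(m+4)}$, and (9) gives

$$F/\Lambda\ge n^{-\frac{(m+2)^2}{2(m+1)(m+4)}-o(1)}.$$

Since $(m+2)^2<(m+1)(m+4)$, both subtracted terms in the second inequality are $o(F)$. By (10), $r\ge n^{-o(1)}h_0^{b/2}$.

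These bounds apply in particular to the selected kernel. So (4) gives $R_t\ge t^{\gamma-1-o(1)}$, and we sum over $t$. ∎

## 4 A Matching Example

Take $k=1$ and the transition density $\prod_{i=1}^m(1+x_ix_i'/2)$. The stationary law $\mu$ is uniform and $f(x)=x/6$, so this chain is nondegenerate.

**Theorem 3.** *For this chain there are deterministic window kernels $K_t$ with $\mathcal E_T\le CT^{\gamma_m}$. The feature map of $K_t$ is a ReLU network, with biases, of size $(\log t)^{O(1)}$. It has $m$ outputs if $m\le2$, and $O(\log t)$ outputs if $m\ge3$.*

We first design a graph on the contexts and then realize it with a network. We use the following bound, valid for any deterministic kernel, symmetric or not:

$$R_t\le C\int\min\Big\{1,\ \frac{|D|^2}{\pi^2}+\frac1{n\pi}\Big\}\,d\mu.\tag{11}$$

Indeed, suppose $n\pi\ge1$. By (3), the event $N<n\pi/2$ has probability at most $C/(n\pi)$. Off that event, (5) gives $|e|\le2(|S|+C)/(n\pi)$. Now apply (3) and (4).

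### 4.1 The neighbourhood graph

Let $t$ be large. In this section $b=\max\{4,m+2\}$, $h=t^{-1/(m+b)}$ and $\ell=2b$. It suffices to obtain $R_t\le Ch^b$.

**Stretching the boundary.** As in transformation methods for boundary bias (Marron and Ruppert, 1994), we change coordinates. Write $x=\chi(u)$ coordinatewise, where

$$\chi(u)=\frac{\int_0^u(1-v^2)^\ell\,dv}{\int_0^1(1-v^2)^\ell\,dv}.$$

Put $\delta_i=1-|u_i|$ and $\delta=\min_i\delta_i$. In the coordinates $u$, the measure $\mu$ has density $\varrho(u)=\prod_i(\chi'(u_i)/2)\asymp\prod_i\delta_i^\ell$. Call $u$ *interior* if $\delta\ge\sqrt h$. The other points have total measure at most $Ch^b$.

Let $W=-W$ be any measurable set lying between the centred balls of radii $ch$ and $Ch$. For interior $u$, the window $u+W$ has measure of order $h^m\varrho(u)$. Its drift is $I(u)/6$, where

$$I(u)\triangleq\int_W(\chi(u+v)-\chi(u))\varrho(u+v)\,dv.$$

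On $W$ we have

$$\chi(u_i+v_i)-\chi(u_i)=\chi'(u_i)v_i+O(h^2\delta_i^{\ell-1}),\qquad\varrho(u+v)=\varrho(u)(1+O(h/\delta)).$$

The linear term integrates to zero, so

$$|I_i(u)|\le Ch^{m+2}\varrho(u)\delta_i^\ell/\delta.\tag{12}$$

If $m\le2$, let $K^*=1\{|u-u'|<h\}$. Since $\int\varrho\,\delta^{-2}\,du<\infty$, (11) gives $R_t\le C(h^4+1/(nh^m))\le Ch^b$. For the rest of this subsection, let $m\ge3$.

**Placing the hubs.** Form the grid of points $j\in(-1,1)^m$ whose coordinates have the form $\pm(1-2^{-\nu})$, with integers $\nu\ge0$ satisfying $2^{-\nu}\ge\sqrt h/4$.

For interior $u$, take a grid interval containing $u_i$ and extend it by one grid step on each side. Call the result $[a_i,a_i']$. The *corners of $u$* are the $2^m$ corners of $\prod_i[a_i,a_i']$. Each $\delta_i$ varies by a bounded factor on this box. Moreover, $\chi(u_i)$ is at distance at least $c\delta_i^{\ell+1}$ from both $\chi(a_i)$ and $\chi(a_i')$.

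Set

$$s(u)=A_1h^{m+2}\varrho(u)/\delta(u)^2.$$

By (12), for a large constant $A_1$, the point $\chi(u)-I(u)/s(u)$ lies in the image of the box under $\chi$. Its multilinear interpolation weights $\omega_j(u)\ge0$, indexed by the corners of $u$, sum to one and satisfy

$$s(u)\sum_j\omega_j(u)(\chi(j)-\chi(u))=-I(u).\tag{13}$$

In the coordinates $x$, let the hub $H_j$ be the box centred at $\chi(j)$ with half-sides $\varepsilon_j\chi'(j_i)$, where

$$\varepsilon_j^m=A_2h^{m+2}/\delta(j)^2.$$

Then $\mu(H_j)=2^m\varepsilon_j^m\varrho(j)$. Choose the constant $A_2$ so that $\mu(H_j)\ge s(u)$ whenever $j$ is a corner of $u$.

Since $\varepsilon_j^m\le Ch^{m+1}$, the hub $H_j$ lies within $o(h)$ of $j$ in the coordinates $u$. In particular, the hubs are disjoint. Summing geometric series gives $\sum_j\varrho(j)/\delta(j)^2\le C$, so their total measure is at most $Ch^{m+2}$.

**Cancelling the drift.** For $y\in H_j$ put

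$$\tau(y)=\frac{|y_1-\chi(j_1)|}{\varepsilon_j\chi'(j_1)}.$$

For $\lambda\in(0,1]$, the slab $\{y\in H_j:\tau(y)<\lambda\}$ has measure $\lambda\mu(H_j)$ and centroid $\chi(j)$. Let $\lambda_j(u)=s(u)\omega_j(u)/\mu(H_j)\in[0,1]$. The symmetric $0/1$ kernel $K^*$ has exactly the following edges:

- Two points outside the hubs are joined if $u-u'\in W$.
- An interior point $u$ outside the hubs is joined to $y\in H_j$ if $j$ is a corner of $u$ and $\tau(y)<\lambda_j(u)$.
- All hub points are joined to each other.

Consider an interior point outside the hubs. If its window meets no hub, (13) gives $D=0$, and $\pi\ge ch^m\varrho$.

Otherwise the window meets a single hub and loses mass $o(h^m\varrho)$. Then $\pi\ge ch^m\varrho$ still holds, and $|D|\le Ch\pi$. Such points have total measure at most $Ch^m\sum_j\varrho(j)\le Ch^m$.

Bounding the integrand of (11) by one on the hubs and on the non-interior points, we obtain

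$$R_t\le C\Big(h^{m+2}+h^2\cdot h^m+\frac1{nh^m}\Big)\le Ch^b.$$

### 4.2 Implementation by a network

*Proof of Theorem 3.* We embed the graph in Euclidean space, up to a negligible set of pairs, and then approximate the embedding. If $m\le2$, the embedding is $\phi=u/h$ and only the third step is needed.

**First step.** We choose $W$ using the random Fourier features of Rahimi and Recht (2007). Draw $L=\lceil A_3\log t\rceil$ independent vectors $\xi_i\sim N(0,h^{-2}I_m)$, and let $g(v)=L^{-1}\sum_i\cos\langle\xi_i,v\rangle$.

Apply Hoeffding's inequality on a net of mesh $c/t$. For a large constant $A_3$, it shows that with positive probability all $|\xi_i|\le t$ and

$$|g(v)-e^{-|v|^2/(2h^2)}|\le0.1\qquad\text{on }[-2,2]^m.$$

Fix such a draw. By averaging, there is a $\theta\in[0.3,0.4]$ for which $\{v\in[-2,2]^m:|g(v)-\theta|\le t^{-3}\}$ has volume at most $Ct^{-3}$. The set $W=\{v\in[-2,2]^m:g(v)>\theta\}$ meets the requirements of Section 4.1. The unit vectors

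$$\varphi(u)=L^{-1/2}\big(\cos\langle\xi_i,u\rangle,\ \sin\langle\xi_i,u\rangle\big)_{i\le L}$$

satisfy $|\varphi(u)-\varphi(u')|^2=2-2g(u-u')$.

**Second step.** For interior $u$, let $Q_u$ be the multilinear polynomial taking the values $\lambda_j(u)$ at the corners of $u$. Its coefficients are at most $Ch^{-m/2}$ in absolute value. Define

$$P_u(j)=Q_u(j)-t\sum_i(j_i-a_i)^2(j_i-a_i')^2.$$

At the corners, $P_u(j)=\lambda_j(u)$. At any other grid point the sum is at least $h^2/256$, so $P_u(j)<0$ because $t=h^{-2m-2}$. For non-interior $u$, put $P_u=0$. Thus a point $u$ outside the hubs is joined to $y\in H_j$ exactly when $P_u(j)-\tau(y)>0$.

Expanding in monomials writes this expression as an inner product in bounded dimension. One vector depends only on $u$ and has norm at most $Ct$. The other depends only on $y$ and has norm at most $C$. Divide them by $t^2$ and $t$ respectively, and pad each with its own extra coordinate. This gives unit vectors $\alpha(u),\beta(y)$ with

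$$\langle\alpha(u),\beta(y)\rangle=t^{-3}(P_u(j)-\tau(y)).$$

With $\eta=t^{-2}$, define

$$\phi_0=\begin{cases}(\varphi(u),\ 0,\ \eta\alpha(u))&\text{outside the hubs},\\ \big(0,\ \sqrt{1-2\theta-2\eta^2},\ \eta\beta(y)\big)&\text{on the hubs}.\end{cases}$$

The squared distances are as follows:

- between two points outside the hubs, $2-2g(u-u')+O(t^{-4})$;
- between such a point and a hub point, $2-2\theta-2t^{-7}(P_u(j)-\tau(y))$;
- between two hub points, at most $4t^{-4}$.

Put $\phi=\phi_0/\sqrt{2-2\theta}$. The variable $\tau$ is uniform on each hub and $\varrho$ is bounded. So the pairs with $|g(u-u')-\theta|\le t^{-3}$ or $|P_u(j)-\tau(y)|\le t^{-3}$ have $\mu\otimes\mu$-measure at most $Ct^{-3}$. On all other pairs, the window kernel of $\phi$ equals $K^*$, and $|\Delta-1|\ge ct^{-10}$. The same conclusion is immediate for $m\le2$.

**Third step.** It suffices to approximate $\phi$ within $t^{-11}$ outside a set of measure $Ct^{-3}$. The resulting kernel differs from $K^*$ on pairs of measure at most $Ct^{-3}$. Each pair $(Z_s,Z_t)$, $s<t$, has density at most $C$. So the two predictions differ with probability at most $Ct^{-2}$, and $R_t\le Ch^b$ is preserved.

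The case distinctions defining $\phi$ occur on $(\log t)^{O(1)}$ coordinate hyperplanes in $x$. Discard their $t^{-4}$-neighbourhoods. The map $\chi^{-1}$ is Hölder continuous and can be computed by bisection. The function $I$ is a polynomial of fixed degree with bounded coefficients. The remaining work consists of $(\log t)^{O(1)}$ comparisons, arithmetic operations, square roots, sines and cosines. The formulas have bounded nesting, their values are at most $t^C$ in magnitude, and their divisors are at least $t^{-C}$.

Hence precision of $O(\log t)$ bits suffices, and a Boolean circuit of size $(\log t)^{O(1)}$ computes the approximation from the leading $O(\log t)$ bits of $x$.

A ReLU network extracts these bits successively, using one steep ramp per bit. With slopes $t^C$, the extraction is exact outside a set of measure $Ct^{-3}$. The network then simulates each gate with $O(1)$ units and assembles the output in a linear layer. Summing $R_t\le Ct^{\gamma_m-1}$ completes the proof. ∎

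### 4.3 Both conditions on the kernel are needed

Theorem 1 fails on this chain if either requirement of Definition 2 is dropped.

**Without symmetry.** Take $K(z,y)=1\{|y_i-z_i|<1-|z_i|\text{ for all }i\}$. Then $D=0$ and $\pi(z)=\prod_i(1-|z_i|)$, so (11) gives $\mathcal E_T=O(\log^{m+1}T)$.

**Without the condition on the weights.** Write $z_i=\tanh u_i$ and $y_i=\tanh v_i$, and take the symmetric kernel

$$K_t(z,y)\propto\prod_i1\{|u_i-v_i|<1,\ |u_i|\le\log t,\ |v_i|\le\log t\}\,(\cosh u_i\cosh v_i)^3.$$

Since $\int_{u-1}^{u+1}(\tanh v-\tanh u)\cosh v\,dv=0$, its drift vanishes outside a set of measure $O(t^{-2})$. Dividing each nonzero row by its supremum leaves the predictions unchanged. Outside that set, it gives $\pi(z)\asymp\prod_i(1-|z_i|)$. Again (11) gives $\mathcal E_T=O(\log^{m+1}T)$.

## 5 Conclusions

For squared loss and nondegenerate processes, $T^{\gamma_m}$ is the smallest order of excess loss that a deterministic sequence of $\Gamma$-regular kernels can have. In our example, a network with logarithmically many outputs attains it, and so keeps the excess below $\sqrt T$ in every dimension. For the narrow windows of Theorem 2 and $m\ge6$, the expert's own excess exceeds the $O(\sqrt T)$ regret term of ONLK.

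Our lower bounds concern individual experts. They do not cover weighted mixtures of experts, or kernels updated using the current context, and ONLK uses both. Other open questions are whether the exponent of Theorem 2 for narrow windows is sharp when $m\ge3$, and what the limit is for the logarithmic loss of portfolio selection.

## References

P.H. Algoet. The strong law of large numbers for sequential decisions under uncertainty. *IEEE Transactions on Information Theory*, 40(3):609–633, 1994.

E. Choi, P. Hall, and V. Rousson. Data sharpening methods for bias reduction in nonparametric regression. *Annals of Statistics*, 28(5):1339–1355, 2000.

L. Devroye and T.J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics*, 8(2):231–239, 1980.

A. Green, S. Balakrishnan, and R.J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. *arXiv preprint arXiv:2111.07394*, 2021.

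L. Györfi, G. Lugosi, and F. Udina. Nonparametric kernel-based sequential investment strategies. *Mathematical Finance*, 16(2):337–357, 2006.

L. Kontorovich and K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. *Annals of Probability*, 36(6):2126–2158, 2008.

I. Kuzborskij and N. Cesa-Bianchi. Nonparametric online regression while learning the metric. In *Advances in Neural Information Processing Systems*, 2017.

B. Li, S.C.H. Hoi, and V. Gopalkrishnan. CORN: Correlation-driven nonparametric learning approach for portfolio selection. *ACM Transactions on Intelligent Systems and Technology*, 2(3):21, 2011.

J.S. Marron and D. Ruppert. Transformations to reduce boundary bias in kernel density estimation. *Journal of the Royal Statistical Society, Series B*, 56(4):653–671, 1994.

Y.-K. Noh, M. Sugiyama, K.-E. Kim, F.C. Park, and D.D. Lee. Generative local metric learning for kernel regression. In *Advances in Neural Information Processing Systems*, 2017.

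A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*, 2007.

M. Rosenblatt. Remarks on some nonparametric estimates of a density function. *Annals of Mathematical Statistics*, 27(3):832–837, 1956.

G. Uziel. Nonparametric sequential prediction while deep learning the kernel. In *International Conference on Artificial Intelligence and Statistics*, PMLR 108, 2020.

M.P. Wand and M.C. Jones. *Kernel Smoothing*. Chapman and Hall, 1995.

K.Q. Weinberger and G. Tesauro. Metric learning for kernel regression. In *International Conference on Artificial Intelligence and Statistics*, 2007.
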